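# How Much Can Preprocessing Label? Matching Bounds for Markov Random Fields with Scalar Data Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Preprocessing methods for Markov Random Fields (MRFs) discard labels that occur in no global minimizer. Wang and Zabih proposed a hierarchy of cheap tests in which more time buys more labeled variables. We determine the limit of such trade-offs in a smoothed model. The labels form a fixed finite subset of $[-1,1]$ containing $\pm1$. An adversary chooses a pairwise energy with total interaction strength at most $W$ at each variable. Each unary cost then receives an independent term $-\xi_ix_i$, where $\xi_i$ has a bounded, symmetric, unimodal density $p$. Let $u^*$ be the largest solution of $u=\Pr(|\xi|\le Wu)$.

We give a linear-time algorithm that confines each variable to an interval containing all its optimal labels, with expected average half-length at most $u^*+\varepsilon$. For binary MRFs it therefore labels an expected fraction of at least $1-u^*-\varepsilon$ of the variables. If $2p(0)W>1$ and the noise can be sampled efficiently, no polynomial-time algorithm guarantees $u^*-\varepsilon$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$, and under Gap-ETH no subexponential algorithm does. If $2p(0)W<1$, our tests solve the inference problem exactly on bounded-degree graphs, in polynomial time with high probability.

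## 1. Introduction

Consider a pairwise MRF on a graph with $n$ variables and $m$ edges. The label set is $\mathcal L=\{\ell_0<\dots<\ell_{q-1}\}$, with $\ell_0=-1$ and $\ell_{q-1}=1$. We want to minimize

$$E(x)=\sum_i\big(\theta_i(x_i)-\xi_ix_i\big)+\sum_{ij}\theta_{ij}(x_i,x_j).\tag{1}$$

The graph and the costs $\theta$ form the *base energy*, which is arbitrary. The *noise* variables $\xi_i$ are drawn independently afterwards. For binary labels, every perturbation of a unary cost has this form up to a constant. For more labels, it is the form produced by additive pixel noise in a gray-level data term $(I_i-x_i)^2$.

The *strength* $w_{ij}$ of an edge is the least number such that, for all labels $a,a',b,b'$,

$$|\theta_{ij}(a,b)-\theta_{ij}(a',b)-\theta_{ij}(a,b')+\theta_{ij}(a',b')|\le w_{ij}\,|a-a'|\,|b-b'|.\tag{2}$$

For example, $-Jx_ix_j$ has strength $|J|$. The *weighted degree* of the energy is $\max_i\sum_jw_{ij}$. We assume neither submodularity nor convexity.

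| Method | Time | Expected unlabeled fraction, worst base energy |
|---|---|---|
| DEE [3, 8] | linear | at most $u^*+\varepsilon$ if every edge is weak |
| QPBO [2], $k$-conditions [20] | polynomial | positive even when $u^*=0$ |
| Algorithm 1 | linear | at most $u^*+\varepsilon$ |
| Any method | polynomial | at least $u^*-\varepsilon$ if $2p(0)W>1$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ |

**Table 1.** Our results for binary MRFs of weighted degree at most $W$.

### 1.1. Optimal partial labelings under noise

A partial labeling is *persistent* if all global minimizers agree with it. Dead End Elimination (DEE) finds persistent labels by examining one variable at a time. QPBO and the methods based on linear programming usually find more, at a higher price. Wang and Zabih [20] introduced tests on small groups of variables, and found experimentally that these label many more variables than DEE at little extra cost.

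This leaves two questions. How much is a linear-time test guaranteed to label? How much more can be guaranteed with more time? We answer both for the model (1).

Throughout, the noise density $p$ is bounded, even, nonincreasing on $[0,\infty)$ and continuous at $0$. Put

$$Q(r)=\Pr(|\xi|\le r),\qquad u^*=\max\{u\in[0,1]:u=Q(Wu)\}.\tag{3}$$

The function $Q$ is concave, and $Q(r)\le2p(0)r$. Hence $u^*=0$ if $2p(0)W<1$, and $u^*>0$ if $2p(0)W>1$. For Gaussian noise of standard deviation $\sigma$, the quantity $1-u^*$ equals $1$ up to $W/\sigma=\sqrt{\pi/2}$. It is about $0.64$, $0.28$ and $0.06$ at $W/\sigma=1.3$, $1.5$ and $2$.

### 1.2. Contributions and outline

Fix $\mathcal L$, $p$, $W$ and $\varepsilon>0$, and consider base energies of weighted degree at most $W$.

1. On graphs of any degree, $O(n+m)$ operations suffice to confine the optimal labels to intervals of expected average half-length at most $u^*+\varepsilon$ (Theorem 8).
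2. If $2p(0)W>1$ and the noise can be sampled efficiently, guaranteeing $u^*-\varepsilon$ is NP-hard under randomized reductions. This holds even for algorithms that only estimate a minimizer and certify nothing (Theorem 11).
3. Exact inference has a threshold at $2p(0)W=1$. Below it, our tests label every variable with high probability, in polynomial time for bounded degree (Theorem 6). Above it, the problem is hard in the same sense for every sufficiently large degree bound (Theorem 11).

Under Gap-ETH, then, subexponential time gives no better worst-case guarantee than linear time. The only case left undecided is $2p(0)W=1$ with $p$ constant near $0$, since otherwise $u^*=0$ at equality.

The lower bounds use graphs of large constant degree, so better guarantees may hold on particular graphs such as grids. The constants in our running times can be very large, and we report no experiments.

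Section 2 discusses earlier work. Section 3 gives the tests and their analysis, and Section 4 proves the lower bounds.

## 2. Related Work

DEE is due to Desmet et al. [3], and its usual criterion to Goldstein [8]. Other persistency methods include QPBO [2], Kovtun's auxiliary problems [10], pruning by linear programming [14, 17], and the $k$-conditions of [20]. Wang, Herrmann and Zabih [19] allow preprocessing to make mistakes in return for labeling more variables. Our lower bound covers that setting too. The yield of these methods has mainly been assessed by experiment.

The closest work is by Gamarnik, Goldberg and Weber [7], who use correlation decay to approximately optimize networks with random costs. The telescoping identity in Lemma 4 is their cavity recursion, which builds on Weitz's self-avoiding walk construction [21]. Their sufficient conditions are not matched by lower bounds. For instance, in their binary model with uniform costs, the unary noise must grow quadratically with the degree. Helmuth, Perkins and Petti [9] approximate the partition function of the Ising model when the random fields are sufficiently strong.

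Our analysis loses no factor in the degree or in the number of labels. It also remains tight when correlations do not decay, which is where partial labelings matter. To our knowledge, neither the optimal fraction nor the exact threshold was previously known.

Several ingredients are classical. The order of adversary and noise is that of smoothed analysis [16]. Lemma 3 combines monotonicity of minimizers [18] with integration over the field, a device also used for the random-field Ising model [1]. Equation (3) is the zero-temperature mean-field equation of that model [13]. Encoding a hard problem in the phases of a gadget goes back to work such as Sly's [15], and clique gadgets are used for sampling lower bounds in [6].

## 3. A Hierarchy of Interval Tests

**Notation and preliminaries.** Running times in this section count arithmetic operations. The *radius* $\operatorname{rad}I$ of an interval $I$ is half its length. Sums and integrals of intervals are taken endpoint by endpoint.

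**Definition 1.** *Intervals $(R_i)$ with endpoints in $\mathcal L$ are persistent if $x_i^*\in R_i$ for every $i$ and every global minimizer $x^*$.*

For binary labels, $\operatorname{rad}R_i$ is $0$ if $i$ is labeled and $1$ otherwise.

Let $d_k=\ell_k-\ell_{k-1}$, so that $\sum_kd_k=2$. The *slope* of $f:\mathcal L\to\mathbb R$ at step $k$ is $(f(\ell_k)-f(\ell_{k-1}))/d_k$.

**Definition 2.** *A box $B$ assigns a bounded closed interval $B(k)$ to each step $k$. A function fits $B$ if its slope at each step $k$ lies in $B(k)$. The radius of $B$ is*

$$\operatorname{rad}B=\sum_k\frac{d_k}{2}\operatorname{rad}B(k).$$

*Let $f^+$ and $f^-$ vanish at $-1$ and have the largest and the smallest slopes allowed by $B$. The range $R(B)$ is the interval from the smallest minimizer of $f^+$ to the largest minimizer of $f^-$.*

We write $B+g$ for $B$ shifted by the slopes of a function $g$. For a number $z$, we write $B-z$ for $B$ with all slopes lowered by $z$.

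**Lemma 3.**

*(a) If $f$ fits $B$, every minimizer of $f$ lies in $R(B)$. If $B\subseteq B'$, then $R(B)\subseteq R(B')$.*

*(b) If the random box $B$ is independent of the noise variable $\xi$, then*

$$\mathbb E\operatorname{rad}R(B-\xi)\le Q(\mathbb E\operatorname{rad}B).$$

*Proof.* (a) Let $a$ be the smallest minimizer of $f^+$, and let $y<a$. Then $f(a)-f(y)\le f^+(a)-f^+(y)<0$, so $y$ does not minimize $f$. The upper endpoint is symmetric. For the second claim, apply the first to the two extreme functions of $B$, which both fit $B'$.

(b) Condition on $B$ and put $G^\pm(z)=\max_y(zy-f^\pm(y))$. Except at finitely many $z$, the derivatives of $G^+$ and $G^-$ are the lower and upper endpoints of $R(B-z)$. The difference $G^--G^+$ is $0$ for very negative $z$. For very positive $z$ it is $f^+(1)-f^-(1)=4\operatorname{rad}B$. Therefore

$$\int_{\mathbb R}\operatorname{rad}R(B-z)\,dz=2\operatorname{rad}B.$$

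The integrand takes values in $[0,1]$. Among such functions with integral $2r$, the indicator of $[-r,r]$ has the largest integral against $p$. So the conditional expectation is at most $Q(\operatorname{rad}B)$. Jensen's inequality completes the proof. □

Part (b) involves the average uncertainty of the slopes, and not the maximum. This is why the number of labels will not affect our bound on the radius.

### 3.1. Testing one variable

For an edge $ij$ and a step $k$, define

$$\psi_{ij}^k(y)=\frac{\theta_{ij}(\ell_k,y)-\theta_{ij}(\ell_{k-1},y)}{d_k}.$$

For an interval $R$ with endpoints in $\mathcal L$, let $\Psi_{ij}^k(R)$ be the smallest interval containing $\psi_{ij}^k(R\cap\mathcal L)$. By (2),

$$\operatorname{rad}\Psi_{ij}^k(R)\le w_{ij}\operatorname{rad}R.\tag{4}$$

Suppose we are given a graph $H$ with its pairwise costs, and a box $B_j$ in place of each unary cost. We define the *depth-$t$ box* $C_t(i)$ recursively.

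List the neighbors of $i$ as $j_1,j_2,\dots$ in a fixed order. For a step $k$ and an index $c$, form the subproblem $(k,c)$ as follows. Delete $i$. Add $\theta_{ij_b}(\ell_k,\cdot)$ to the box of $j_b$ for $b<c$, and add $\theta_{ij_b}(\ell_{k-1},\cdot)$ for $b>c$. Leave the box of $j_c$ unchanged. Put

$$g_\lambda^{k,c}=(1-\lambda)\,\theta_{ij_c}(\ell_{k-1},\cdot)+\lambda\,\theta_{ij_c}(\ell_k,\cdot),$$

and define

$$C_t(i)(k)=B_i(k)+\sum_c\int_0^1\Psi_{ij_c}^k\Big(R\big(C_{t-1}^{k,c}(j_c)+g_\lambda^{k,c}\big)\Big)\,d\lambda.\tag{5}$$

Here $C^{k,c}$ is computed in subproblem $(k,c)$. At depth $0$, every range $R(C_0+g)$ is taken to be $[-1,1]$.

The box $C_t(i)$ depends only on the boxes within distance $t-1$ of $i$. By Lemma 3(a), enlarging those boxes enlarges $C_t(i)$. Each integrand in (5) is piecewise constant with $O(q)$ pieces, determined by two lower envelopes of $q$ lines. If $H$ has maximum degree $\Delta$, the computation takes $(q\Delta)^t\operatorname{poly}(q,\Delta)$ operations.

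**Lemma 4.** *Consider an energy on $H$ whose unary costs fit their boxes within distance $t-1$ of $i$. Then its min-marginal $y\mapsto\min_{x:\,x_i=y}E(x)$ fits $C_t(i)$. In particular, every minimizer has $x_i\in R(C_t(i))$.*

*Proof.* We use induction on $t$. Fix $k$. Let $M_c$ be the minimum energy on $H-i$ when the first $c$ neighbors see the label $\ell_k$ at $i$ and the others see $\ell_{k-1}$. The slope of the min-marginal at step $k$ is the unary slope plus $\sum_c(M_c-M_{c-1})/d_k$.

Let $f$ be the min-marginal of $j_c$ in subproblem $(k,c)$. Then $M_{c-1}=\min(f+g_0^{k,c})$ and $M_c=\min(f+g_1^{k,c})$. Differentiating the piecewise linear function $\lambda\mapsto\min(f+g_\lambda^{k,c})$ gives

$$\frac{M_c-M_{c-1}}{d_k}=\int_0^1\psi_{ij_c}^k(y_\lambda)\,d\lambda,$$

where $y_\lambda$ minimizes $f+g_\lambda^{k,c}$. This minimizer lies in the range appearing in (5). That is trivial for $t=1$, and follows from the induction hypothesis and Lemma 3(a) for $t>1$. □

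**Lemma 5.** *Let $N$ be the set of vertices within distance $t-1$ of $i$. Suppose $B_j=B_j'-\xi_j$ for $j\in N$, where the family $(B_j')_{j\in N}$ is independent of $(\xi_j)_{j\in N}$. Suppose $u_0\equiv1$ and*

$$u_s(j)\ge Q\Big(\mathbb E\operatorname{rad}B_j'+\sum_{l:\,jl\in H}w_{jl}\,u_{s-1}(l)\Big)\qquad(j\in N,\ 1\le s\le t).\tag{6}$$

*Then $\mathbb E\operatorname{rad}R(C_t(i)+g)\le u_t(i)$ for every fixed function $g$.*

*Proof.* The case $t=0$ is trivial. The hypotheses pass to each subproblem, because deleting a vertex removes terms from (6), and a deterministic shift preserves both radii and independence.

No subproblem contains $i$. Hence $C_t(i)+g=D-\xi_i$ for a box $D$ that is independent of $\xi_i$. By (4), (5) and induction,

$$\mathbb E\operatorname{rad}D\le\mathbb E\operatorname{rad}B_i'+\sum_cw_{ij_c}u_{t-1}(j_c).$$

Now apply Lemma 3(b). □

Different branches of the recursion may share noise variables. This is harmless, since we only add their expectations.

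**Theorem 6.** *Let $\Lambda$ be the largest eigenvalue of the matrix $w=(w_{ij})$, and suppose $2p(0)\Lambda\le\rho<1$. Put*

$$t=\left\lceil\frac{\log(2n^2/\min_kd_k)}{\log(1/\rho)}\right\rceil.$$

*With probability at least $1-1/n$, the depth-$t$ tests certify the unique minimizer of (1). For fixed $\mathcal L$ and $\rho$, the running time is polynomial on graphs of bounded degree, and $n^{O(\log n)}$ on all graphs.*

Since $\Lambda\le W$, the theorem applies whenever $2p(0)W<1$.

*Proof.* Take $H$ to be the whole graph, and let each box consist of the exact unary slopes. Lemma 5 applies with $u_s=(2p(0)w)^s\mathbf 1$. The expected sum of the radii is therefore at most $n\rho^t$. An interval containing two labels has radius at least $\min_kd_k/2$. Markov's inequality and Lemma 4 finish the proof. □

### 3.2. Constructing persistent intervals in linear time

The iterates of $u\mapsto Q(Wu)$, started at $1$, decrease to $u^*$. On graphs of bounded degree, Lemma 5 therefore gives the bound $u^*+\varepsilon$ at constant depth. To obtain linear time for arbitrary degrees, we recurse only along strong edges. Across weak edges we reuse the intervals from the previous pass.

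Fix a number of passes $\tau$ and thresholds $\eta_1>\eta_2>0$. An edge is *heavy* if $w_{ij}>\eta_1$, *light* if $w_{ij}\le\eta_2$, and *medium* otherwise. Let $H$ be the graph of heavy edges. Let $K$ bound the size of a ball of radius $2\tau$ in $H$. We can always take $K=(1+W/\eta_1)^{2\tau}$, and we can take $K=1$ if there are no heavy edges. Put $\delta=2(K-1)\eta_2$.

> **Algorithm 1: Interval construction.**
> Start with $R_i=[-1,1]$ for all $i$. For $s=1,\dots,\tau$:
>
> 1. For every $j$, let $B_j(k)$ be the slope of $\theta_j$ at step $k$, plus
> $$-\xi_j+[-\delta,\delta]+\sum_{jl\text{ medium}}\Psi_{jl}^k([-1,1])+\sum_{jl\text{ light}}\Psi_{jl}^k(R_l).$$
> 2. For every $i$, compute $C_s(i)$ in $H$ from these boxes, and set $R_i=R(C_s(i))$.

The degree of $H$ is at most $W/\eta_1$, so the algorithm takes $O(n+m)$ operations for fixed parameters.

**Lemma 7.** *For every value of the noise, the intervals are persistent after each pass.*

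*Proof.* Assume they are persistent before pass $s$. Fix a minimizer $x^*$ and a vertex $i$, and let $N$ be the ball of radius $s$ about $i$ in $H$. Fix all variables outside $N$ at their values in $x^*$, absorbing their edges into the unary costs on $N$. The resulting energy is minimized by $x_N^*$.

Next replace each non-heavy edge $jl$ inside $N$ by two unary functions $f_j$ and $f_l$. Give $f_j$ the slope $\max_y\psi_{jl}^k(y)$ at the steps above $x_j^*$, and the slope $\min_y\psi_{jl}^k(y)$ at the steps below. Define $f_l$ in the same way. Changing one endpoint at a time shows that

$$\theta_{jl}(y_j,y_l)-\theta_{jl}(x_j^*,x_l^*)\le f_j(y_j)-f_j(x_j^*)+f_l(y_l)-f_l(x_l^*).$$

So $x_N^*$ also minimizes the new energy, which has only heavy edges.

Let $j$ be within distance $s-1$ of $i$. We check that its new unary cost fits $B_j$.

- No heavy edge at $j$ leaves $N$.
- A medium edge contributes a slope in $\Psi_{jl}^k([-1,1])$.
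- A light edge leaving $N$ contributes $\psi_{jl}^k(x_l^*)\in\Psi_{jl}^k(R_l)$.
- A light edge inside $N$ contributes a slope within $2\eta_2$ of $\Psi_{jl}^k(R_l)$. There are at most $K-1$ such edges, so $[-\delta,\delta]$ covers the total error.

Lemma 4 now gives $x_i^*\in R(C_s(i))$. □

**Theorem 8.** *For every $\mathcal L$, $p$, $W$ and $\varepsilon>0$, there is a deterministic algorithm with the following properties on every base energy of weighted degree at most $W$. It uses $O(n+m)$ operations, it always returns persistent intervals, and*

$$\mathbb E\sum_i\operatorname{rad}R_i\le(u^*+\varepsilon)\,n.$$

*If all strengths are below a positive constant depending on $p$, $W$ and $\varepsilon$, the same holds for an algorithm that discards only labels satisfying the DEE criterion.*

*Proof.* Define

$$e_j=(\tau+2)K\eta_2+\sum_{jl\text{ medium}}w_{jl},\qquad u_0\equiv1,\qquad u_s(j)=Q\Big(e_j+\sum_lw_{jl}\,u_{s-1}(l)\Big),$$

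where the last sum runs over all edges at $j$. The vectors $u_s$ are nonincreasing in $s$.

The intervals from the previous pass depend on the noise near $i$, so Lemma 5 does not apply directly. We remove this dependence by comparison with a weaker run. The *$Z$-run* of Algorithm 1 skips step 2 for the vertices in $Z$, whose intervals remain $[-1,1]$. By monotonicity, enlarging $Z$ enlarges every box and interval in every pass.

We claim that if $|Z|\le(\tau-s)K$ and $i\notin Z$, then after pass $s$ of the $Z$-run,

$$\mathbb E\operatorname{rad}R_i\le u_s(i).\tag{7}$$

This is trivial for $s=0$. For $s\ge1$, let $Z'$ be the union of $Z$ with the ball of radius $2\tau$ about $i$ in $H$. Each test performed by the $Z'$-run is centered at distance more than $2\tau$ from $i$. The intervals of that run are therefore independent of the noise within distance $\tau$ of $i$.

Write the boxes formed in pass $s$ of the $Z'$-run as $B_j'-\xi_j$. Since $|Z'|\le(\tau-s+1)K$, the induction hypothesis applies to every light neighbor of $j$ outside $Z'$. The light edges from $j$ into $Z'$ have total strength at most $\tau K\eta_2$. By (4),

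$$\mathbb E\operatorname{rad}B_j'\le e_j+\sum_{jl\text{ light}}w_{jl}\,u_{s-1}(l).$$

We have $u_{s-1}\le u_{r-1}$ for $r\le s$, so condition (6) holds on $H$ up to depth $s$. By Lemma 5, the depth-$s$ range at $i$ computed from these boxes has expected radius at most $u_s(i)$. The $Z$-run uses smaller boxes, which proves (7).

Take $Z=\emptyset$, and let bars denote averages over the vertices. Symmetry of $w$ and Jensen's inequality give

$$\bar u_s\le Q(\bar e+W\bar u_{s-1}).$$

Choose $\tau$ so that the $\tau$-th iterate of $u\mapsto Q(Wu)$ from $1$ is at most $u^*+\varepsilon/2$. By continuity, there is a $\gamma>0$ such that $\bar e\le2\gamma$ implies $\bar u_\tau\le u^*+\varepsilon$.

It remains to choose the thresholds. Fix $\lceil W/\gamma\rceil$ disjoint bands $(\eta_2,\eta_1]$, each satisfying $(\tau+2)K\eta_2\le\gamma$. They can be chosen successively, since $K$ does not depend on $\eta_2$. Use the band whose edges have the least total strength. The medium edges then have average total strength at most $\gamma$ per vertex, so $\bar e\le2\gamma$. This choice takes linear time and does not depend on the noise.

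Finally, suppose all strengths are at most $\gamma/(\tau+2)$. Then we can make every edge light and take $K=1$. In that case $\delta=0$ and $C_s(i)=B_i$. By the proof of Lemma 3(a), each discarded label is strictly worse than one fixed alternative for all remaining labels of the neighbors. This is the DEE criterion of [8]. □

**Example.** Neither the $k$-conditions nor QPBO attain the bound of Theorem 8. Take disjoint binary triangles with $\theta_i=0$ and $\theta_{ij}=\frac W2x_ix_j$. With positive probability, all three noise variables of a triangle lie in $(0,W/10)$.

The $k$-conditions of [20] accept a partial labeling only if it minimizes each of its internal pairwise costs and is optimal for every labeling outside it. In such a triangle, the best label of a single vertex depends on its neighbors. A pair with opposite labels loses to $(+1,+1)$ when the third label is $-1$. The whole triangle cannot minimize all three pairwise costs. So nothing is accepted.

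The QPBO relaxation minimizes $\frac W2\sum_{ij}|x_i+x_j|-\sum_i\xi_ix_i$ over $[-1,1]^3$. Each $|x_i|$ is at most half of $\sum_{ij}|x_i+x_j|$, so the unique solution is $x=0$. Both methods thus leave a positive fraction unlabeled, even when $u^*=0$.

## 4. Matching Lower Bounds

In this section, algorithms are randomized and read the binary digits of their input. They may see the base energy and the noise separately. We assume that the noise can be sampled to any number of digits in polynomial time, up to exponentially small error in distribution. Gaussian, logistic and uniform noise all qualify.

We start from the following gap problem. The input is a graph $\Gamma$ of bounded degree on $N$ vertices. Its answer is $\chi=+1$ if the independence number $\alpha(\Gamma)$ is at least $N/3$, and $\chi=-1$ if $\alpha(\Gamma)\le(1/3-g)N$. For some constant $g>0$, computing $\chi$ is NP-hard. This follows from the PCP theorem [4] and the linear-size reductions of [12].

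Gap-ETH [5, 11] asserts that, for some constant gap, no randomized algorithm running in time subexponential in the number of clauses distinguishes satisfiable 3-CNF formulas from those in which a constant fraction of the clauses must fail. By the same reductions, it rules out time $2^{o(N)}$ for computing $\chi$.

We first spread the answer over almost all variables of a noiseless energy.

**Lemma 9.** *For every $\gamma>0$ there are constants $C$ and $d$, and a polynomial-time map from $\Gamma$ to an energy*

$$F(s)=-\sum_va_vs_v-\sum_{vv'}A_{vv'}s_vs_{v'},\qquad s\in\{\pm1\}^{N'},\quad N'=O(N),$$

*of degree at most $d$, with $|a_v|+\sum_{v'}|A_{vv'}|\le1$, such that every $s$ satisfies*

$$\#\{v:s_v\ne\chi\}\le\gamma N'+C\,(F(s)-\min F).\tag{8}$$

*Proof.* There is a constant $h>0$ such that bounded-degree graphs of edge expansion at least $h$ can be built in polynomial time on any number of vertices [4]. Let $X$ be such a graph on $LN$ vertices, where $L=\lceil1/\gamma\rceil$. Index its first $N$ vertices by those of $\Gamma$. For $z\in\{0,1\}^N$ and $y\in\{0,1\}^{LN}$, put

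$$F_0(z,y)=\sum_{vv'\in\Gamma}z_vz_{v'}+\sum_{v\le N}\Big(\frac13-\frac g2-z_v\Big)y_v+\frac2h\sum_{ll'\in X}|y_l-y_{l'}|.$$

The minimum over $z$ is $0$ when $y\equiv0$, and $(1/3-g/2)N-\alpha(\Gamma)$ when $y\equiv1$. So the constant $y\equiv(1+\chi)/2$ beats the other constant by at least $gN/2$.

If $y$ has $r$ minority entries, rounding it to its majority value lowers $F_0$ by at least $2r-r=r$. If that majority value is wrong, $F_0$ exceeds its minimum by at least $gN/2$. In either case, at most $(2L/g)(F_0-\min F_0)$ entries of $y$ are wrong. The entries of $z$ form at most a fraction $\gamma$ of all variables. Pass to $\pm1$ variables and rescale. □

We now replace each variable by a clique with two equally good phases. The phase decides the labels of those vertices whose noise is small.

**Lemma 10.** *Suppose $2p(0)W>1$, and let $\gamma>0$. There are $\omega<W$ and $u=Q(\omega u)\ge u^*-\gamma$ such that the following holds for every sufficiently large $\Delta$. In polynomial time, $\Gamma$ can be mapped to a base energy on $n=O(N)$ variables, with degree at most $\Delta$ and strengths at most $W/\Delta$, for which*

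$$\mathbb E\max_{x^*}\#\{i:x_i^*\ne\operatorname{sign}(\xi_i+\chi\omega u)\}\le3\gamma n.\tag{9}$$

*The maximum is over all global minimizers.*

*Proof.* We use bilinear pairwise costs, and unary costs that are linear except for a positive penalty on labels other than $\pm1$. Every minimizer then uses only the labels $\pm1$, so we may assume that $\mathcal L$ is binary.

*Constants.* Concavity gives $Q(W\mu)>\mu$ for $0<\mu<u^*$. We can therefore choose $\omega<W$ with $2p(0)\omega>1$ whose positive fixed point $u=Q(\omega u)$ is at least $u^*-\gamma$. Define

$$\Phi(\mu)=\tfrac12\omega\mu^2-\mathbb E\big(|\xi+\omega\mu|-|\xi|\big),\qquad\mu\in[-1,1].$$

This function is even, and $\Phi'(\mu)=\omega(\mu-Q(\omega\mu))$ for $\mu\ge0$. Its only minimizers are $\pm u$.

Take $F$, $C$ and $d$ from Lemma 9. Choose $\pi\in(0,1)$ with $\omega(1+2\pi d)<W$. Let $\nu\in(0,1)$ be a small constant, fixed below. Choose $\kappa>0$ so that $\Phi(\mu)\ge\Phi(u)+\kappa$ whenever $\big||\mu|-u\big|>\nu$. Set

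$$\beta=\min(\kappa/2,\ \pi\omega,\ \nu),\qquad M=\lfloor\Delta/(1+2\pi d)\rfloor.$$

For large $M$, there is an $M\times M$ zero-one matrix $P$ with row and column sums at most $2\pi M$ such that

$$\Big|x^\top Px'-\pi\sum_ix_i\sum_jx_j'\Big|\le2M^{3/2}\qquad\text{for all }x,x'\in\{\pm1\}^M.\tag{10}$$

Indeed, take independent entries of mean $\pi$. By Hoeffding's inequality, each of the $4^M$ conditions in (10) fails with probability at most $2e^{-8M}$, and each row or column condition with probability at most $e^{-2\pi^2M}$. The size of $P$ does not depend on $\Gamma$.

*Construction.* Replace each variable $v$ of $F$ by a clique of $M$ variables. Give its edges the cost $-(\omega/M)x_ix_j$ and its vertices the cost $-\beta ua_vx_i$. For each edge $vv'$ of $F$, join the two cliques according to $P$, with costs $-\beta A_{vv'}x_ix_j/(\pi M)$. The degree is at most $M(1+2\pi d)\le\Delta$. All strengths are at most $\omega/M$, which is at most $W/\Delta$ for large $\Delta$.

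Let $\mu_v$ be the mean label in clique $v$, and define

$$E_v(x)=-\tfrac12\omega\mu_v^2-\frac1M\sum_{i\in v}(\xi_ix_i-|\xi_i|),\qquad\tilde F(\mu)=-u\sum_va_v\mu_v-\sum_{vv'}A_{vv'}\mu_v\mu_{v'}.$$

Up to a term independent of $x$, the quantity $E(x)/M$ equals $\sum_vE_v(x)+\beta\tilde F(\mu)$, with an error of at most $\beta N'/(\pi\sqrt M)$ by (10). The function $\tilde F$ is 1-Lipschitz in each coordinate, and $\tilde F(us)=u^2F(s)$.

*One clique.* Let $\Phi_v$ be $\Phi$ with the expectation replaced by the average over clique $v$. Every labeling satisfies

$$E_v(x)=\tfrac12\omega\mu_v^2-\frac1M\sum_{i\in v}\big((\xi_i+\omega\mu_v)x_i-|\xi_i|\big)\ge\Phi_v(\mu_v).$$

Let $y_i^\pm=\operatorname{sign}(\xi_i\pm\omega u)$, with clique means $\mu_v^\pm$. Since $-\mu^2/2\le u^2/2\mp u\mu$, we have $E_v(y^\pm)\le\Phi_v(\pm u)$. Put

$$\zeta_v=\max\big(\|\Phi_v-\Phi\|_\infty,\ |\mu_v^+-u|,\ |\mu_v^-+u|\big).$$

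The summands of $\Phi_v$ are bounded and uniformly Lipschitz in $\mu$, and $\mathbb Ey_i^\pm=\pm u$. By the law of large numbers, $\mathbb E\zeta_v\to0$ as $M\to\infty$.

*The phases of a minimizer.* Let $x^*$ be any minimizer, with clique means $\mu_v$. Compare it with the labeling that uses $y^+$ or $y^-$ in each clique, as prescribed by a minimizer of $F$. This gives

$$\sum_v(\Phi(\mu_v)-\Phi(u))+\beta\tilde F(\mu)\le\beta u^2\min F+\Xi,\qquad\Xi=3\sum_v\zeta_v+\frac{2\beta N'}{\pi\sqrt M}.$$

The variable $\Xi$ does not depend on $x^*$, and $\mathbb E\,\Xi\le\beta\nu N'$ for large $M$.

Let $s_v=\operatorname{sign}\mu_v$, breaking ties arbitrarily. Call $v$ *bad* if $|\mu_v-us_v|>\nu$, and let $b$ count the bad cliques. Then $\tilde F(\mu)\ge u^2F(s)-\nu N'-b$. Since $\kappa\ge2\beta$, we obtain

$$b+u^2(F(s)-\min F)\le\nu N'+\Xi/\beta.$$

Now count the cliques that are bad or have $s_v\ne\chi$, and maximize this count over $x^*$. By (8), its expectation is at most $\big(\gamma+2\nu(1+C/u^2)\big)N'$.

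*The labels of a minimizer.* Let $i$ belong to any other clique, and fix all other variables at $x^*$. The coefficient of $-x_i$ in the energy differs from $\xi_i+\chi\omega u$ by at most $r=\omega\nu+\omega/M+2\beta$. Hence $x_i^*=\operatorname{sign}(\xi_i+\chi\omega u)$ unless $|\xi_i+\chi\omega u|\le r$. That event has probability at most $2p(0)r$.

Choosing $\nu$ small and then $\Delta$ large proves (9) with room to spare. The fixed coefficients can therefore be replaced by nearby rationals. □

**Theorem 11.** *Suppose $2p(0)W>1$, the noise can be sampled efficiently, and $\varepsilon>0$. Fix a sufficiently large $\Delta$, and consider base energies of degree at most $\Delta$ with strengths at most $W/\Delta$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm achieves any one of the following on all of them:*

*(a) output $\hat x\in[-1,1]^n$ with $\mathbb E\min_{x^*}\|\hat x-x^*\|_1\le(u^*-\varepsilon)n$;*

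*(b) output intervals that contain some global minimizer and satisfy $\mathbb E\sum_i\operatorname{rad}R_i\le(u^*-\varepsilon)n$;*

*(c) output a global minimizer with probability at least $2/3$.*

*Under Gap-ETH, no algorithm running in time $2^{o(n)}$ does so.*

*Proof.* Given $\Gamma$, build the energy of Lemma 10, sample the noise and run the algorithm. Let $S=\{i:|\xi_i|<\omega u\}$. The reduction knows this set, and $\mathbb E|S|=un$. On $S$ we have $\operatorname{sign}(\xi_i+\chi\omega u)=\chi$.

For (a), take $\gamma\le\varepsilon/14$. By (9) and the triangle inequality,

$$\mathbb E\Big[\chi\sum_{i\in S}\hat x_i\Big]=un-\mathbb E\sum_{i\in S}|\hat x_i-\chi|\ge\big(u-(u^*-\varepsilon)-6\gamma\big)n\ge\frac{\varepsilon n}2.$$

The sum lies in $[-n,n]$. Averaging it over $O(\varepsilon^{-2})$ independent runs therefore determines $\chi$ with probability at least $2/3$.

For (b), the midpoints of the intervals satisfy (a).

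For (c), take $\gamma$ small compared with $u^*$. By (9), Markov's inequality and the law of large numbers, the following holds with probability at least $0.95$ for large $n$: the set $S$ has more than $un/2$ elements, and every minimizer differs from $\chi$ on at most $un/4$ of them. The majority label of the output on $S$ then equals $\chi$ with probability greater than $0.6$, and repetition amplifies this.

Since $n=O(N)$, the same reductions give the claims under Gap-ETH. □

For binary labels, guessing the variables left open by Theorem 8 gives an expected error fraction of at most $(u^*+\varepsilon)/2$. By part (a), the constant $u^*/2$ is optimal under the same hypotheses. In this worst-case sense, giving up soundness gains nothing over sound preprocessing followed by guessing.

Finally, consider degree at most $\Delta$, strengths at most $1$, and Gaussian noise of standard deviation $c\Delta$. Rescale the energy by $1/\Delta$ and apply Theorems 6 and 11. For $c>\sqrt{2/\pi}$ and fixed $\Delta$, exact inference takes polynomial time with high probability. For fixed $c<\sqrt{2/\pi}$ and all sufficiently large $\Delta$, it does not, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
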